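# A second reflection problem sets the minimax rate for nonparametric peer effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Bernoulli experiment on one network in which each node responds, through its own unknown smooth function, to the distribution of its peers' treatments and outcomes. The target is the effect of treating slightly more nodes, including all equilibrium feedback. For the linear-in-means model, Hayes and Levin bounded estimation error below by $1/\|G\|_F$, where $G$ is the row-normalized adjacency matrix. We show that without a functional form the governing quantity is

$$J(G)=\|G-G^\top\|_F+\min_{0\le\lambda\le1/2}\|G^2-\lambda G\|_F .$$

On networks with comparable, diverging degrees, the effect is uniformly consistently estimable if and only if $J(G)\to\infty$. The minimax error is $1/J(G)$ up to constants when degrees are at least $\sqrt n$, and up to a logarithmic factor when they are at least $n^{1/3}$. If peers matter only through their means, the same statements hold with $\|G\|_F$ in place of $J(G)$, however nonlinear and heterogeneous the responses are. The two answers can be far apart: partially overlapping groups resolve Manski's reflection problem, yet can leave the effect inestimable once the variance of peer outcomes may matter.

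## 1 Introduction

Consider an experiment on a network with $n$ nodes and adjacency matrix $A$. Node $i$ has peers $\mathcal N_i=\{j:A_{ij}=1\}$, degree $d_i=|\mathcal N_i|$, an independent Bernoulli$(\pi)$ treatment $T_i$ and an outcome $Y_i$. With $G_{ij}=A_{ij}/d_i$, the usual description of peer influence is the linear-in-means model

$$Y_i=\alpha+\beta[GY]_i+\gamma T_i+\delta[GT]_i+\varepsilon_i. \tag{1}$$

A main reason to fit (1) is that it predicts what happens when the treatment is scaled up. The *equilibrium effect*

$$\theta=\frac{d}{d\pi}\,\mathbb E_\pi\Big[\frac1n\sum_{i=1}^nY_i\Big] \tag{2}$$

equals $\gamma+\delta$ times the social multiplier $1/(1-\beta)$.

Manski (1993) showed that the coefficients in (1) need not be identified. Bramoullé et al. (2009) and De Giorgi et al. (2010) showed that network structure usually resolves this *reflection problem*. Hayes and Levin (2024) then observed that identification is not enough. Neighborhood averages concentrate as degrees grow, and no estimator of $\beta$ or $\delta$ has worst-case error of smaller order than $1/\|G\|_F$. For degrees of order $d$, this is $\sqrt{d/n}$. Lee (2004) and Wang and Jadbabaie (2025) derive related slow rates for particular estimators.

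These results assume that responses are linear, that they are the same for everyone, and that peers matter only through their means. Recent work questions the last assumption in particular (Boucher et al., 2024; Herstad and Shin, 2024; Houndetoungan, 2025). We drop all three and suppose that

$$Y_i=f_i\big(T_i,\ \text{the empirical distribution of }\{(T_j,Y_j):j\in\mathcal N_i\}\big),$$

where the smooth functions $f_i$ are drawn independently from an unknown distribution. We ask on which networks $\theta$ can be estimated, and how well.

The concentration noticed by Hayes and Levin turns out to be useful here. Because neighborhoods fluctuate little, every such model behaves like a linear-in-means model whose outcome is a distribution and whose coefficient is an operator. That operator, however, has a reflection problem of its own. Suppose that dispersion among peers raises a node's outcome, while a high peer mean makes the node's outcome less variable. The two channels can cancel in every correlation between linked nodes and still change the equilibrium effect. The statistic $J(G)$ measures how well a given network separates them.

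To our knowledge, earlier work on policy effects does not cover this setting. Li and Wager (2022a) obtain error $\sqrt{d/n}$ on low-rank graphons, but outcomes there depend on peers' treatments only. Leung (2022) allows contagion when neighborhoods grow slowly. Mean-field methods have been used with repeated measurements (Li and Wager, 2022b), with experimentally perturbed prices (Munro et al., 2021) and with parametric Markov random fields (Bhattacharya and Sen, 2024). The minimax theory of Kandiros et al. (2026) concerns interference confined to neighbors. The closest model is that of Menzel (2025), who estimates exposure contrasts and weighted structural derivatives in heterogeneous equilibria, and uses further structure such as (1) to reach policy effects.

**Our contributions.**

1. We show that, in every model in our class, covariances and the equilibrium effect agree with those of an operator-valued linear-in-means model, up to errors smaller by a factor $1/d$ (Proposition 1).
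2. We prove upper and lower bounds for $\theta$ on each individual network, both governed by $J(G)$ (Theorem 1). Allowing the whole distribution of peer outcomes to matter is no harder than allowing their mean and variance to matter.
3. When only means matter, we attain the rate $1/\|G\|_F$ on sufficiently dense networks, without linearity or homogeneity (Theorem 2).
4. We compute $J(G)$ for random graphs, where degree heterogeneity decides which rate applies (Proposition 2).

### Notation

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm and $\|\cdot\|_1$ for the trace norm. The outer product of $u$ and $v$ is $uv^*$, and $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. For a Hilbert space $\mathcal H$, an $n\times n$ matrix acts on $\mathcal H^n$ by $[M\xi]_i=\sum_jM_{ij}\xi_j$. For an operator $\mathcal C$ on $\mathcal H^n$ with blocks $\mathcal C_{ij}$, we set $\mathcal C[M]=\sum_{i,j}M_{ij}\mathcal C_{ij}$. Positive constants $c,C$ may change from line to line. They depend only on the quantities $\psi,\pi,\kappa,B,\Lambda$ introduced below.

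## 2 A nonparametric model of peer influence

The network is fixed and observed, and it may be directed.

**Assumption 1.** The matrix $A$ is binary with zero diagonal. With $d=\min_id_i\ge1$, all degrees are at most $\Lambda d$, and all column sums of all powers of $G$ are at most $\Lambda$.

For undirected networks the last condition follows from the degree condition, because $d_i(G^a)_{ij}=d_j(G^a)_{ji}$. Outcomes take values in $[0,1]$. We describe what a node can see of its peers by a known feature map.

**Definition 1.** A *feature map* is a map $\psi$ from $\{0,1\}\times[0,1]$ to a separable real Hilbert space $\mathcal H$, three times continuously differentiable in its second argument, such that $\langle h_T,\psi(t,y)\rangle=t$ and $\langle h_Y,\psi(t,y)\rangle=y$ for some $h_T,h_Y\in\mathcal H$. It is *rich* if $\langle h,\psi(t,y)\rangle$ is a non-affine function of $y$ alone for some $h\in\mathcal H$.

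Let $U_1,\dots,U_n$ be unobserved i.i.d. types with arbitrary distribution, independent of the treatments, and let $X_i=(T_i,U_i)$. The model is

$$Y_i=f\big(X_i,[G\Psi]_i\big),\qquad \Psi_j=\psi(T_j,Y_j). \tag{3}$$

We observe $T$ and $Y$ once. Since $f$ need only be measurable in $U_i$, every node has its own response function.

**Example 1.** With $\psi=(t,y)$, peers matter through their means. With the rich map $\psi=(t,y,y^2)$, the variance of their outcomes matters too. Finally, let $\mathcal H$ consist of the functions $h(t,y)$ that lie in the Sobolev space $H^4[0,1]$ for each $t$, and let $\psi(t,y)$ represent evaluation at $(t,y)$. This map is rich, and $[G\Psi]_i$ encodes the entire empirical distribution of the peers of $i$. The analyst then need not know which statistics of that distribution matter, and these may differ between nodes.

Let $\mathcal M$ be the closed convex hull of the range of $\psi$. Fix $\pi,\kappa\in(0,1)$ and $B\ge12/\{\pi(1-\pi)\}$.

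**Assumption 2.** For every $x$, the function $f(x,\cdot)$ maps $\mathcal M$ into $[0,1]$ and is three times continuously differentiable near $\mathcal M$. On $\mathcal M$, its first three derivatives have norm at most $B$, and

$$|\langle\nabla f(x,m),\partial_y\psi(t,y)\rangle|\le\kappa\quad\text{for all }t,y. \tag{4}$$

Condition (4) generalizes $|\beta|<1$. It makes (3) a contraction in the supremum norm, so the equilibrium is unique. The map $y(\cdot)\mapsto f(\cdot,\mathbb E\psi(T_1,y(X_1)))$ is a contraction for the same reason. Hence, with $\Phi(x,m)=\psi(t,f(x,m))$ for $x=(t,u)$, there is a unique $m^\star\in\mathcal M$ with $m^\star=\mathbb E\Phi(X_1,m^\star)$. Define

$$\Sigma=\operatorname{Cov}\Phi(X_1,m^\star),\qquad K=\mathbb E\nabla\Phi(X_1,m^\star).$$

The operator $K$ describes how the distribution of a node's outcome responds to that of its peers. Under (1), with $\psi=(t,y)$, its rows are $(0,0)$ and $(\delta,\beta)$.

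**Definition 2.** The class $\mathcal F_\psi$ consists of the models satisfying Assumption 2 for which $K=\Sigma L$ with $\|L\|\le B$. The class $\mathcal F_{\rm mean}$ consists of the models with $\psi=(t,y)$ that satisfy Assumption 2 and $\Sigma\succeq B^{-1}I$.

In finite dimensions, a bounded $L$ exists whenever $\Sigma$ is nonsingular. In the Sobolev example, it exists when the score of the response density with respect to $m$ is a smooth function of the outcome.

## 3 Smooth peer effects are asymptotically linear in means

Put $C_0=\max\{1,B\sup\|\partial_y\psi\|/\kappa\}$ and $\bar\kappa=(1+\kappa)/2$. Since $K=\mathbb E[\partial_y\psi\,\nabla f^*]$, writing $K^a$ with independent copies and using (4) gives $\|K^a\|\le C_0\kappa^a$. Call an operator $K'$ *stable* if $\|K'^a\|\le C_0\bar\kappa^a$ for all $a\ge0$. For stable $K$, define

$$\mathcal C(\Sigma,K)=\sum_{a,b\ge0}G^a(G^\top)^b\otimes K^a\Sigma K^{*b},\qquad
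\vartheta(\Sigma,K)=\frac{\langle h_Y,(I-K)^{-1}\Sigma(I-K^*)^{-1}h_T\rangle}{\pi(1-\pi)}.$$

The first is the covariance of a linear-in-means model on $\mathcal H$ with coefficient $K$ and error covariance $\Sigma$.

Call a non-negative matrix *diffuse* if its row and column sums are at most $C$ and its off-diagonal entries are at most $C/d$.

**Proposition 1.** Under Assumptions 1 and 2, there is a diffuse matrix $N$ such that, for all $i,j$,

$$\|\operatorname{Cov}(\Psi_i,\Psi_j)-\mathcal C(\Sigma,K)_{ij}\|_1\le N_{ij}/d,\qquad|\theta-\vartheta(\Sigma,K)|\le C/d.$$

The proof is in Appendix B. To see what the proposition suggests, suppose that $\Sigma$ is invertible. Then

$$\mathcal C^{-1}=I\otimes\Sigma^{-1}-G\otimes L-G^\top\otimes L^*+G^\top G\otimes L^*\Sigma L, \tag{5}$$

and $\vartheta$ is determined by the same expression with $G$ replaced by $1$. So pairs of nodes at distance at most two determine the effect of feedback along paths of every length. Linked pairs reveal the symmetric part $L+L^*$. The remaining term $L^*\Sigma L$ can be learned in two ways: directly, if $G^\top G$ is far from a multiple of $G$, or through $L-L^*$, if $G$ is far from $G^\top$. These correspond to the two terms of $J(G)$.

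Our estimator matches the moments that appear in (5). Let $H$ be $G^\top G$ with its diagonal set to zero. Let $M_1,\dots,M_{r_0}$, with $r_0\le3$, be a Frobenius-orthonormal basis of $\operatorname{span}\{G,G^\top,H\}$.

Nonlinearity shifts the mean of each $\Psi_i$ by a node-specific amount of order $1/d$, which can mimic correlation at distance two. We remove these shifts by a projection. Put

$$\ell=\Big\lceil\frac{\log(e+n/d^2)}{\log(1/\kappa)}\Big\rceil,\qquad q=\lceil n/d^3\rceil,\qquad v_{abk}=G^k\operatorname{diag}\big(G^a(G^\top)^b\big)\in\mathbb R^n.$$

Let $\mathcal V$ be the span of the constant vector, the $v_{abk}$ with $a,b,k\le\ell$, and the $q$ leading right singular vectors of each $M_r$. Let $P$ be the orthogonal projection onto $\mathcal V^\perp$.

**Definition 3.** Let $\hat\Sigma=n^{-1}\sum_i(\Psi_i-\bar\Psi)(\Psi_i-\bar\Psi)^*$ and $\hat S_r=\sum_{i,j}(PM_rP)_{ij}\Psi_i\Psi_j^*$. Let $\hat K$ minimize

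$$\sum_r\big\|\hat S_r-\mathcal C(\hat\Sigma,K')[M_r]\big\|_F$$

over stable $K'=\hat\Sigma L'$ with $\|L'\|\le B$. For $\mathcal F_{\rm mean}$, minimize instead over stable $2\times2$ matrices with zero first row. Set $\hat\theta=\vartheta(\hat\Sigma,\hat K)$.

Only the compression of $L'$ to the range of $\hat\Sigma$ matters, so this is a minimization over a compact finite-dimensional set. The use of covariances to measure peer effects goes back to Glaeser et al. (1996) and Graham (2008). Quadratic moments with zero diagonal are standard in spatial econometrics (Lin and Lee, 2010). The projection is in the spirit of the balancing step of Li and Wager (2022a).

## 4 One network statistic determines estimability

Define

$$\omega=\log^{3/2}(e+n/d^2)+\sqrt{n/d^3}.$$

This factor is bounded when $d\gtrsim\sqrt n$, and it is $O(\log^{3/2}n)$ when $d\gtrsim n^{1/3}$.

**Theorem 1.** Let $\psi$ be rich. There are constants $c,C,d_0$ such that, on every network satisfying Assumption 1 with $d\ge d_0$,

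$$\inf_{\tilde\theta}\sup_{\mathcal F_\psi}\mathbb P\Big[|\tilde\theta-\theta|\ge\frac c{J(G)}\Big]\ge\frac14
\qquad\text{and}\qquad
\sup_{\mathcal F_\psi}\mathbb E|\hat\theta-\theta|\le\frac{C\omega}{J(G)},$$

where the infimum is over all estimators.

**Theorem 2.** The same two bounds hold for $\mathcal F_{\rm mean}$, with $\|G\|_F$ in place of $J(G)$. Moreover, $\sup_{\mathcal F_{\rm mean}}\mathbb E\|\hat K-K\|\le C\omega/\|G\|_F$.

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. Lemma 1 shows that

$$c\,(1+\sqrt n/d)\le J(G)\le C\|G\|_F. \tag{6}$$

It follows that $\omega/J\le C\log^{3/2}(e+J)/J+C/\sqrt d$, and likewise with $\|G\|_F$ in place of $J$. This gives a characterization with no condition on how fast degrees grow.

**Corollary 1.** Consider networks satisfying Assumption 1 with $\Lambda$ fixed and $d\to\infty$. For rich $\psi$, a uniformly consistent estimator of $\theta$ over $\mathcal F_\psi$ exists if and only if $J(G)\to\infty$. Over $\mathcal F_{\rm mean}$, one exists if and only if $\|G\|_F\to\infty$.

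The two classes differ for a simple reason. Randomization says that outcomes do not affect treatments. When only means matter, this pins down the antisymmetric part of $L$. With two features of the outcome it does not. The next examples show that both extremes in (6) occur, so that density alone does not determine the rate.

**Example 2 (Partially overlapping groups).** Place $n=k^2$ nodes on a grid, with $k\ge3$, and link those that share a row or a column. One may think of classes and residences. Then $G$ is symmetric, with eigenvalues $1$, $(k-2)/(2k-2)$ and $-1/(k-1)$, of multiplicities $1$, $2k-2$ and $(k-1)^2$. Thus $I,G,G^2$ are linearly independent, which is the identifying condition of Bramoullé et al. (2009). Also $\|G\|_F\asymp n^{1/4}$, so the minimax error over $\mathcal F_{\rm mean}$ is of order $n^{-1/4}$. However, $J(G)\le\|G^2-G/2\|_F\le2$. If the variance of peer outcomes may matter, no estimator is uniformly consistent.

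**Example 3 (Disjoint groups).** For disjoint complete groups of comparable size, $G$ is symmetric and has the eigenvalue $1$ with multiplicity of order $n/d$. Hence $J(G)\asymp\|G\|_F$. With groups of size about $2\sqrt n$, the degrees and $\|G\|_F$ match those of Example 2, but the fully nonparametric error is now of order $n^{-1/4}$.

**Example 4 (Unreciprocated ties).** If a fixed fraction of links are not reciprocated, then $\|G-G^\top\|_F\asymp\|G\|_F$. Giving up the functional form then costs nothing in the rate.

## 5 Degree heterogeneity restores estimability in random dot product graphs

An undirected network can have an asymmetric $G$. If $i$ has fewer peers than $j$, then $j$ has more weight in the neighborhood of $i$ than the reverse. In random graphs, this decides the rate. Our theorems apply conditionally on any network drawn independently of $X_1,\dots,X_n$.

**Proposition 2.** Let $A$ be undirected with independent edges, whose probabilities lie between two fixed positive multiples of $p_n$, where $np_n/\log n\to\infty$. Let $\delta_i=\mathbb Ed_i$, with average $\bar\delta$, and let $\nu^2=n^{-1}\sum_i(\delta_i/\bar\delta-1)^2$. Then Assumption 1 holds with a fixed $\Lambda$ with probability tending to one, and

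$$J(G)\asymp1+\frac{\sqrt n}{\bar\delta}+\nu\sqrt{\frac n{\bar\delta}},$$

in the sense that both ratios of the two sides are bounded in probability.

The proof is in Appendix E.

**Example 5 (Random dot product graphs).** Take a fixed, compactly supported latent distribution whose inner products are bounded away from zero, and let $\sqrt n\lesssim\bar\delta\ll n$. Condition on the latent positions. If the limiting expected degree varies with the latent position, as in a typical degree-corrected blockmodel, then $\nu\asymp1$ and the minimax error is of order $\sqrt{\bar\delta/n}$. If it does not, as in an Erdős–Rényi graph or a balanced symmetric blockmodel, then $\nu=O_p(n^{-1/2})$ and $\theta$ is inestimable over $\mathcal F_\psi$.

Degree heterogeneity also appears in Hayes and Levin (2024), where it separates latent-position covariates from their neighborhood averages. Its role here is different. It reveals the direction of influence along an undirected link, and it helps even when treatments are independent of the network.

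## 6 Discussion

The assumptions of the linear-in-means model are not equally important for estimating equilibrium effects. On networks with large degrees, linearity and homogeneity can be dropped at no cost in the rate. The assumption that only means matter is harmless on some networks and indispensable on others. One can tell which case applies before running the experiment, by comparing $J(G)$ with $\|G\|_F$.

Several questions remain. Below degree $n^{1/3}$, our bounds give consistency but differ polynomially, and they say nothing useful about bounded degrees. Smoothness excludes exact medians and maxima. Types are independent of the network, so latent homophily is excluded, as is any direct dependence of the response function on degree. Finally, our estimator uses $\kappa$ and $B$ and solves a non-convex problem, whose computation we have not studied.

## Appendix A. Network and concentration bounds

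Write $F=\|G\|_F$ and $J=J(G)$, so that $n/(\Lambda d)\le F^2\le n/d$. By Schur's test, $\|G^a\|\le\sqrt\Lambda$. Entries of $G^a$ are at most $1/d$ for $a\ge1$.

Sums, products and transposes of diffuse matrices are diffuse, with a larger constant. We write $N$ for a non-random diffuse matrix that may change from line to line. It satisfies $\|N\|\le C$ and $\sum_{i\ne j}N_{ij}^2\le Cn/d$.

**Lemma 1.** The bounds (6) hold. Moreover, for $\lambda\in[0,1]$ and $\rho=\|H-\lambda G\|_F+\|G-G^\top\|_F$,

$$(1-\lambda)J\le C(\rho+F/d).$$

*Proof.* For $\lambda\le1/2$, the entries of $G^2-\lambda G$ sum to at least $n/2$, and at most $\min(n^2,Cnd^2)$ of them are nonzero. Cauchy–Schwarz gives the lower bound in (6). The upper bound follows from $\|G\|\le C$.

Now let $\lambda\in[0,1]$. The matrices $G^2$, $G^\top G$ and $GG^\top$ are within $C\rho$ of one another in Frobenius norm, and their diagonal entries are at most $C/d$. Therefore

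$$J\le C\rho+C\sqrt n/d+(\lambda-\tfrac12)_+F. \tag{7}$$

Let $w$ be the sum of $H_{ik}$ over pairs with $A_{ik}=0$. All entries of $H$ sum to $n-F^2$, and those on edges sum to at most $\lambda n+C\sqrt{nd}\,\rho$. Thus

$$(1-\lambda)n\le w+n/d+C\sqrt{nd}\,\rho. \tag{8}$$

Since $H$ has at most $Cnd^2$ nonzero entries, $w\le C\sqrt n\,d\rho$. By (8), $(1-\lambda)\sqrt n/d\le C(\rho+F/d)$.

It remains to treat the last term of (7), so let $\lambda>1/2$. For $i\ne j$, put $\mathcal E_{ij}=|(GG^\top-\lambda G)_{ij}|+|G_{ij}-G_{ji}|$, and put $\mathcal E_{ii}=0$. Then $\|\mathcal E\|_F\le C\rho$. Let $n_{ij}=|\mathcal N_i\cap\mathcal N_j|=d_id_j(GG^\top)_{ij}$.

If $i\in\mathcal N_j$, then $|d_i-d_j|\le Cd^2\mathcal E_{ji}$, whether or not the link is reciprocated. Hence $n_{ji}\ge\lambda d_j-Cd^2\mathcal E_{ji}$. For distinct $i,k\in\mathcal N_j$ with $A_{ik}=0$, we have $Cd^2\mathcal E_{ik}\ge n_{ik}\ge n_{ji}+n_{jk}-d_j$, and so

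$$2\lambda-1\le Cd\,(\mathcal E_{ik}+\mathcal E_{ji}+\mathcal E_{jk}).$$

Multiplying by $G_{ji}G_{jk}$ and summing over such triples gives $(2\lambda-1)w\le CdF\rho$. With (8), this yields $(2\lambda-1)(1-\lambda)F\le C(\rho+F/d)$. ∎

For a function $V$ of $X_1,\dots,X_n$, let $\Delta_lV$ be $V$ minus its value with $X_l$ replaced by $X_l'$. In pointwise bounds $X_l'$ is arbitrary, and under expectations it is an independent copy. For a bounded bilinear map $\mathsf b$,

$$\|\mathbb E\mathsf b(V,W)-\mathsf b(\mathbb EV,\mathbb EW)\|\le\|\mathsf b\|\sum_l\|\Delta_lV\|_{L^2}\|\Delta_lW\|_{L^2}. \tag{9}$$

Indeed, let $W^{[l]}$ be $W$ with its first $l$ arguments resampled. Telescoping and exchanging $X_l$ with $X_l'$ shows that the difference on the left is $\frac12\sum_l\mathbb E\mathsf b(\Delta_lV,W^{[l-1]}-W^{[l]})$, as in Chatterjee (2008). The Efron–Stein inequality is a special case.

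If $g$ has a Lipschitz derivative on a convex set containing the values of $V$, then for $r\ne l$,

$$\Delta_r\Delta_lg(V)=\overline{\nabla g}\,\Delta_r\Delta_lV+O\big(\sup\|\Delta_rV\|\,\sup\|\Delta_lV\|\big), \tag{10}$$

where $\overline{\nabla g}$ is an average of $\nabla g$ along a segment. This follows by writing both first differences as integrals of $\nabla g$.

From now on, let $\xi_i=\Psi_i-m^\star$, $m_i=[G\xi]_i$, $\mu=\mathbb E\xi$ and $\zeta_i=\Phi(X_i,m^\star)-m^\star$. The $\zeta_i$ are bounded, i.i.d. and centered, with covariance $\Sigma$.

**Lemma 2.** For all $i,l$:

(a) $\|\Delta_l\xi_i\|\le N_{il}$ and $\|\Delta_lm_i\|\le\min(N_{il},C/d)$;

(b) $\sum_{r\ne l}\sup\|\Delta_r\Delta_lm_i\|\le N_{il}$, and $\|\Delta_i\Delta_lm_i\|\le N_{il}/d$ if $l\ne i$;

(c) $\|m_i\|_{L^4}\le C/\sqrt d$.

*Proof.* The matrices $R=(I-\kappa G)^{-1}$ and $\Gamma=GR$ are diffuse. Entrywise, $\Gamma\le\min(R/\kappa,C/d)$, and $R_{ii}\ge1$. By (4),

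$$|\Delta_lY_i|\le1\{i=l\}+CG_{il}+\kappa\sum_jG_{ij}|\Delta_lY_j|.$$

Hence $\|\Delta_l\xi_i\|\le CR_{il}$ and $\|\Delta_lm_i\|\le C\Gamma_{il}$, which proves (a).

For (b), fix $r\ne l$ and put $s_j=R_{jr}R_{jl}$. If $j\in\{r,l\}$, the second differences of $Y_j$ and $\xi_j$ are $O(s_j)$ by the bounds just proved. For other $j$, (10) gives

$$\Delta_r\Delta_l\xi_j=\overline{\partial_y\psi}\,\Delta_r\Delta_lY_j+O(s_j),\qquad
\Delta_r\Delta_lY_j=\langle\overline{\nabla f},\Delta_r\Delta_lm_j\rangle+O(s_j).$$

By (4), $|\Delta_r\Delta_lY|\le\kappa G|\Delta_r\Delta_lY|+C(I+G)s$ entrywise. So $|\Delta_r\Delta_lY|\le CRs$, and

$$\|\Delta_r\Delta_lm_i\|\le C\sum_j\Gamma_{ij}R_{jr}R_{jl}.$$

Summing over $r$ gives at most $C(\Gamma R)_{il}$. Taking $r=i$ gives at most $C(R^\top R)_{il}/d$.

For (c), let $Y_i^\star=f(X_i,m^\star)$. Then

$$|Y_i-Y_i^\star|\le\kappa\sum_jG_{ij}|Y_j-Y_j^\star|+B\|[G\zeta]_i\|.$$

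Independence gives $\|[G\zeta]_i\|_{L^4}\le C/\sqrt d$. Taking $L^4$ norms and maximizing over $i$ gives the same bound for $Y_i-Y_i^\star$, and hence for $m_i$. ∎

**Lemma 3.** For $u\in\mathbb R^n$, $\operatorname{Var}(\sum_iu_i\xi_i)\le C\|u\|^2$. For any matrix $M$, in the Hilbert–Schmidt norm,

$$\operatorname{Var}\Big(\sum_{i,j}M_{ij}\xi_i\xi_j^*\Big)\le C\big(\|M\|_F^2+\|M\mu\|^2+\|M^\top\mu\|^2\big).$$

*Proof.* The first claim follows from (9), Lemma 2(a) and $\|N\|\le C$. For the second, resampling $X_l$ changes the sum by an amount whose $L^2$ norm is at most

$$\sum_iN_{il}\big(\|[M\xi]_i\|_{L^2}+\|[M^\top\xi]_i\|_{L^2}\big).$$

By (9), the variance is at most $C\,\mathbb E(\|M\xi\|^2+\|M^\top\xi\|^2)$. Now apply the first claim to each row and column of $M$. ∎

## Appendix B. Proof of Proposition 1

Let $g(x,m)=\Phi(x,m^\star+m)-m^\star-Km$ and $\bar g(m)=\mathbb Eg(X_1,m)$. Both have three bounded derivatives, and $\bar g(0)=0$ and $\nabla\bar g(0)=0$. Write $\mathsf h=\nabla^2\bar g(0)$. The residuals $e_i=\xi_i-Km_i=g(X_i,m_i)$ satisfy

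$$\xi=\sum_{a\ge0}(G^a\otimes K^a)\,e. \tag{11}$$

The blocks of this operator have norms bounded by a diffuse matrix.

*Step 1: conditional means.* Let $m_i^\circ$ be $m_i$ with $X_i$ replaced by a fixed value. It is independent of $X_i$. By Lemma 2, $\|m_i-m_i^\circ\|\le C/d$, and $\|\Delta_l(m_i-m_i^\circ)\|\le N_{il}/d$ for $l\ne i$. Put $\bar e_i=\mathbb E[e_i\mid X_{-i}]$ and $\tilde e_i=e_i-\bar e_i$. Then

$$\bar e_i=\bar g(m_i^\circ)+\mathbb E\big[g(X_i,m_i)-g(X_i,m_i^\circ)\mid X_{-i}\big]. \tag{12}$$

Lemma 2(c) gives $\|\bar e_i\|_{L^2}\le C/d$ and $\|\tilde e_i-\zeta_i\|_{L^2}\le C/\sqrt d$. By (11),

$$\|\mu_i\|+\|\mathbb Em_i\|\le C/d. \tag{13}$$

Apply $\Delta_l$ to (12), using Taylor's theorem on the first term and (10) on the second. For $l\ne i$ this gives

$$\big\|\Delta_l\bar e_i-\mathsf h[m_i,\Delta_lm_i]\big\|_{L^2}\le N_{il}/d,\qquad\|\Delta_l\bar e_i\|_{L^2}\le N_{il}/\sqrt d. \tag{14}$$

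*Step 2: covariances of residuals.* We show that

$$\|\operatorname{Cov}(e_i,e_j)-1\{i=j\}\Sigma\|_1\le N_{ij}/d. \tag{15}$$

For $i=j$, replace $m_i$ by $m_i^\circ$ at cost $C/d$, and expand $gg^*$ in $m$ around zero. By independence, the error is at most $C(\|\mathbb Em_i^\circ\|+\mathbb E\|m_i^\circ\|^2)\le C/d$.

For $i\ne j$ there are three kinds of terms. First, (9) and (14) give $\|\operatorname{Cov}(\bar e_i,\bar e_j)\|_1\le(NN^\top)_{ij}/d$.

Second, the maps $D_l=I-\mathbb E[\,\cdot\mid X_{-l}]$ are commuting orthogonal projections, and $\tilde e_i=D_i\tilde e_i$. Hence $\mathbb E[\tilde e_i\tilde e_j^*]=\mathbb E[(D_j\tilde e_i)(D_i\tilde e_j)^*]$. By Lemma 2(a), its trace norm is at most $N_{ij}N_{ji}\le CN_{ij}/d$.

Third, $\mathbb E[\tilde e_i\bar e_j^*]=\mathbb E[\tilde e_i(\Delta_i\bar e_j)^*]$. By Step 1, this is within $N_{ji}/d$ of

$$\mathbb E\big[\zeta_i\,\mathsf h[m_j,\Delta_im_j]^*\big].$$

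The integrand is a bounded bilinear function of $m_j$ and the trace-class operator $W=\zeta_i(\Delta_im_j)^*$. Condition on $X_i'$. By Lemma 2, $\|W\|_1+\sum_r\sup\|\Delta_rW\|_1\le N_{ji}$. Also $\|\mathbb Em_j\|$ and every $\|\Delta_rm_j\|$ are at most $C/d$. So (9) bounds the expectation by $N_{ji}/d$. This proves (15).

*Step 3: conclusion.* Combining (11) and (15) gives the first claim, since products of diffuse matrices are diffuse. Differentiating the Bernoulli likelihood gives

$$\pi(1-\pi)\,\theta=\frac1n\sum_{i,j}\operatorname{Cov}(Y_i,T_j),$$

an identity familiar from Hu et al. (2022). By the first claim, the right side is $n^{-1}\sum_{i,j}\langle h_Y,\mathcal C_{ij}h_T\rangle+O(1/d)$. Treatments do not respond to peers, so $K^*h_T=0$ and only the terms with $b=0$ remain. The entries of $G^a$ sum to $n$, so the main term is $\langle h_Y,(I-K)^{-1}\Sigma h_T\rangle=\pi(1-\pi)\vartheta(\Sigma,K)$. ∎

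The same expansion shows that the projection removes the means.

**Lemma 4.** $\|P\mu\|^2\le Cq$.

*Proof.* Since $\mathbb E[\nabla g(X_i,0)m_i^\circ]=0$, expanding (12) gives

$$\mathbb Ee_i=\tfrac12\mathbb E\mathsf h[m_i,m_i]+\mathbb E[\nabla g(X_i,0)m_i]+O(d^{-3/2}).$$

The first term is a bounded linear function of the trace-class operator $\mathbb E[m_im_i^*]$. By Proposition 1, (13) and $(GNG^\top)_{ii}\le C/d$,

$$\mathbb E[m_im_i^*]=\sum_{a,b\ge1}\big(G^a(G^\top)^b\big)_{ii}\,K^{a-1}\Sigma K^{*(b-1)}+O(d^{-2}).$$

For the second term, write $m_i=\sum_j\mathcal G_{ij}e_j$, where $\mathcal G_{ij}=\sum_{a\ge1}(G^a)_{ij}K^{a-1}$ has norm at most $C/d$. For $j\ne i$,

$$\mathbb E[\nabla g(X_i,0)\mathcal G_{ij}e_j]=\mathbb E[\nabla g(X_i,0)\mathcal G_{ij}\Delta_i\bar e_j],$$

and by (14) these terms sum to $O(d^{-3/2})$. For $j=i$, replacing $e_i$ by $\zeta_i$ costs $O(d^{-3/2})$ and leaves $\sum_{a\ge1}(G^a)_{ii}\mathbb E[\nabla g(X_1,0)K^{a-1}\zeta_1]$.

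By (11), there are therefore vectors $w_{abk}$, not depending on $i$, such that $\|w_{abk}\|\le C\kappa^{a+b+k}$ and

$$\mu_i=\sum_{a\ge1,\ b,k\ge0}(v_{abk})_i\,w_{abk}+O(d^{-3/2}).$$

The entries of these $v_{abk}$ lie in $[0,1/d]$, and $P$ annihilates those with $a,b,k\le\ell$. Thus $\|P\mu\|^2\le Cn(\kappa^{2\ell}d^{-2}+d^{-3})\le Cq$. ∎

## Appendix C. Upper bounds

**Lemma 5.** $\mathbb E\|\hat S_r-\mathcal C(\Sigma,K)[M_r]\|_F\le C\omega$ and $\mathbb E\|\hat\Sigma-\Sigma\|_F\le C\omega/F$.

*Proof.* Let $\tilde M=PM_rP$. Since $P$ annihilates constants, $\hat S_r=\sum\tilde M_{ij}\xi_i\xi_j^*$. We have $\|\tilde M\|_F\le1$, and $\|\tilde M\|\le q^{-1/2}$ because $q$ singular vectors were removed. Lemmas 3 and 4 give $\operatorname{Var}\hat S_r\le C$. Next,

$$\mathbb E\hat S_r-\mathcal C[M_r]=\sum_{i,j}\tilde M_{ij}\mu_i\mu_j^*+\operatorname{Cov}(\xi)[\tilde M-M_r]+(\operatorname{Cov}(\xi)-\mathcal C)[M_r].$$

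The first term has norm at most $\|\tilde M\|\|P\mu\|^2\le C\sqrt q$. For the second, $\tilde M-M_r$ has rank at most $2\dim\mathcal V$ and Frobenius norm at most $2$. Its singular value decomposition and Lemma 3 bound this term by $C\sqrt{\dim\mathcal V}\le C\omega$. Since $M_r$ has zero diagonal, Proposition 1 bounds the third term by $C\sqrt{n/d^3}$.

Finally, $\hat\Sigma=n^{-1}\sum_i\xi_i\xi_i^*-\bar\xi\bar\xi^*$ and $\mathcal C_{ii}=\Sigma+O(1/d)$. Proposition 1, (13) and Lemma 3 with $M=I/n$ give $\mathbb E\|\hat\Sigma-\Sigma\|_F\le C(n^{-1/2}+1/d)\le C\omega/F$. ∎

The next lemma is deterministic. It makes (5) quantitative without inverting $\Sigma$, which is why our bounds do not depend on the dimension of $\mathcal H$.

**Lemma 6.** Let $\Sigma\succeq0$ have trace at most $C$. Let $K=\Sigma L$ and $K'=\Sigma L'$ be stable, with $\|L\|,\|L'\|\le C$. Put

$$\epsilon=F/d+\sum_r\big\|(\mathcal C(\Sigma,K)-\mathcal C(\Sigma,K'))[M_r]\big\|_F.$$

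Then $|\vartheta(\Sigma,K)-\vartheta(\Sigma,K')|\le C\epsilon/J$. If also $\mathcal H=\mathbb R^2$, $\Sigma\succeq cI$, and $K,K'$ have zero first row, then $\|K-K'\|\le C\epsilon/F$.

*Proof. Step 1: an identity.* Put $\mathbf S=I\otimes\Sigma$, $\mathbf L=G\otimes L$ and $\mathbf V=\mathbf L^*\mathbf S\mathbf L-\mathbf L-\mathbf L^*$. Primes denote the same objects for $L'$. The $a$-th powers of $\Sigma L^*$, $L\Sigma$ and $\Sigma^{1/2}L\Sigma^{1/2}$ have norm at most $C\bar\kappa^a$, since each contains $K^{a-1}$ or its adjoint as a factor. Hence

$$I+\mathbf S\mathbf V=(I-\mathbf S\mathbf L^*)(I-\mathbf S\mathbf L)$$

has an inverse $\mathbf U$ with $\|\mathbf U\|\le C$, and $\mathcal C=\mathbf U\mathbf S=\mathbf S\mathbf U^*$. Define

$$E=\Sigma(L'-L)\Sigma,\qquad Q=\Sigma(L'^*\Sigma L'-L^*\Sigma L)\Sigma=\Sigma L^*E+E^*L'\Sigma.$$

Then $\|Q\|_F\le C$, and

$$\mathcal C-\mathcal C'=\mathbf U\mathbf S(\mathbf V'-\mathbf V)\mathbf S\mathbf U'^*=\mathbf U\big(G^\top G\otimes Q-G\otimes E-G^\top\otimes E^*\big)\mathbf U'^*. \tag{16}$$

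Split the middle factor as $\mathbf D+\mathbf D_0$, where $\mathbf D=H\otimes Q-G\otimes E-G^\top\otimes E^*$. The remainder $\mathbf D_0$ is block diagonal, so $\mathbf D_0[M_r]=0$, and $\|\mathbf D_0\|\le C/d$. Also $\|\mathbf U-I\|_F=\|\mathbf U\mathbf S\mathbf V\|_F\le CF$, and likewise for $\mathbf U'$. Thus $\|\mathbf U\mathbf D_0\mathbf U'^*-\mathbf D_0\|_F\le CF/d$, and

$$\sum_r\|(\mathbf U\mathbf D\mathbf U'^*)[M_r]\|_F\le C\epsilon. \tag{17}$$

*Step 2: coercivity.* Let

$$\mathbf P=I+\mathbf S^{1/2}\mathbf V\mathbf S^{1/2}=(I-\mathbf S^{1/2}\mathbf L\mathbf S^{1/2})^*(I-\mathbf S^{1/2}\mathbf L\mathbf S^{1/2}).$$

By Step 1, $cI\preceq\mathbf P\preceq CI$. For $\eta\in(0,1)$, put $\Omega=(\mathbf S+\eta I)^{1/2}$. Both $\Omega$ and $\Omega^{-1}\mathbf S$ are within $\sqrt\eta$ of $\mathbf S^{1/2}$ in operator norm. Hence $\Omega^{-1}(I+\mathbf S\mathbf V)\Omega=\mathbf P+O(\sqrt\eta)$, and for small $\eta$ we get $\Omega^{-1}\mathbf U\Omega=\mathbf P^{-1}+O(\sqrt\eta)$. With $\mathbf X=\Omega^{-1}\mathbf D\Omega^{-1}$,

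$$\langle\Omega^{-2}\mathbf D\Omega^{-2},\mathbf U\mathbf D\mathbf U'^*\rangle_F\ge\langle\mathbf X,\mathbf P^{-1}\mathbf X\mathbf P'^{-1}\rangle_F-C\sqrt\eta\,\|\mathbf X\|_F^2\ge c\|\mathbf D\|_F^2,$$

once $\eta$ is fixed at a small enough constant. Now $\Omega$ acts only on $\mathcal H$, so $\Omega^{-2}\mathbf D\Omega^{-2}=\sum_rM_r\otimes Z_r$ with $\|Z_r\|_F\le C\|\mathbf D\|_F$. By (17), the left side above is at most $C\epsilon\|\mathbf D\|_F$. We conclude that $\|\mathbf D\|_F\le C\epsilon$.

*Step 3: reading off the coefficients.* Let $G_\pm=(G\pm G^\top)/2$ and $E_\pm=(E\pm E^*)/2$. Write $H=\lambda_0G_++H_\perp$ with $H_\perp$ orthogonal to $G_+$. Then $\lambda_0\ge0$. Summing this identity over the support of $G_+$ gives $n\ge\lambda_0n-C\sqrt{nd}\,\|H_\perp\|_F$. So $\lambda=\min(\lambda_0,1)$ satisfies $\|H-\lambda G_+\|_F\le C\|H_\perp\|_F$. With $W=2E_+-\lambda Q$,

$$\mathbf D=(H-\lambda G_+)\otimes Q-G_+\otimes W-2G_-\otimes E_-.$$

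The matrices $G_+,G_-,H_\perp$ are orthogonal, and $\|G_+\|_F\ge F/\sqrt2$. Projecting onto $H_\perp$ and $G_-$, and then using the triangle inequality, gives

$$\|H-\lambda G_+\|_F\|Q\|_F+\|G_-\|_F\|E_-\|_F+F\|W\|_F\le C\epsilon. \tag{18}$$

Let $\mathcal T(Z)=\frac12(\Sigma L^*Z+ZL'\Sigma)$, acting on Hilbert–Schmidt operators. Left and right multiplication commute, so the binomial theorem gives $\|\mathcal T^a\|\le C\bar\kappa^a$. Thus $I-\lambda\mathcal T$ has a bounded inverse. Since $Q=2\mathcal T(E_+)+O(\|E_-\|_F)$, we have $2(I-\lambda\mathcal T)E_+=W+O(\|E_-\|_F)$, and therefore

$$\|Q\|_F\le C(\|W\|_F+\|E_-\|_F).$$

By (18) and $\|G_-\|_F\le F$, this gives $\|G_-\|_F\|Q\|_F\le C\epsilon$. Hence $\rho\|Q\|_F\le C\epsilon$, with $\rho$ as in Lemma 1.

Identity (16) also holds with $G$ replaced by the number $1$. Its middle factor is then $(1-\lambda)Q-W$. By Lemma 1,

$$J\,|\vartheta(\Sigma,K)-\vartheta(\Sigma,K')|\le CF\|W\|_F+C(\rho+F/d)\|Q\|_F\le C\epsilon.$$

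*Step 4: two dimensions.* Write $\Sigma=\mathsf T\mathsf T^\top$ with $\mathsf T$ lower triangular. The matrix $\tilde K=\mathsf T^{-1}K\mathsf T$ has rows $(0,0)$ and $(u,\beta)$, where $|\beta|\le\bar\kappa$ and $|u|\le C$. We have

$$W=\mathsf T\{\phi(\tilde K')-\phi(\tilde K)\}\mathsf T^\top,\qquad\phi(\tilde K)=\tilde K+\tilde K^\top-\lambda\tilde K^\top\tilde K.$$

The second row of $\phi(\tilde K)$ is $(u(1-\lambda\beta),\,2\beta-\lambda\beta^2)$. Since $1-\lambda\beta\ge1-\bar\kappa$ throughout the range, the second entry gives $|\beta-\beta'|\le C\|W\|$, and then the first gives $|u-u'|\le C\|W\|$. Now use (18). ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $\tau=\|\hat\Sigma-\Sigma\|_F$. Since $\theta$ and $\hat\theta$ are bounded, $|\hat\theta-\theta|\le C\tau$ whenever $\tau$ exceeds a fixed small constant. Suppose that it does not.

For $\mathcal F_\psi$, put $K^\circ=\hat\Sigma L$. Expanding $(K+(K^\circ-K))^a$ gives $\|(K^\circ)^a\|\le C_0(\kappa+C_0B\tau)^a$, so $K^\circ$ is feasible. For $a+b\ge1$ we have $|\langle M_r,G^a(G^\top)^b\rangle_F|\le CF$, and this inner product vanishes for $a=b=0$. The criterion at $K^\circ$ is therefore at most

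$$\epsilon_0=\sum_r\|\hat S_r-\mathcal C(\Sigma,K)[M_r]\|_F+CF\tau.$$

The same is true at $\hat K$. Lemma 6 thus applies to $(\hat\Sigma,\hat K,K^\circ)$ with $\epsilon\le2\epsilon_0+F/d$. By Proposition 1, $|\vartheta(\hat\Sigma,K^\circ)-\theta|\le C(\tau+1/d)$. Since $J\le CF$, in all cases

$$|\hat\theta-\theta|\le C(\epsilon_0+F/d)/J,$$

and Lemma 5 completes the proof.

For $\mathcal F_{\rm mean}$, take $K^\circ=K$. For small $\tau$ we have $\hat\Sigma\succeq I/(2B)$, so $\hat\Sigma^{-1}K$ and $\hat\Sigma^{-1}\hat K$ are bounded. The second part of Lemma 6 gives $\|\hat K-K\|\le C(\epsilon_0+F/d)/F$, and this bound is trivial when $\tau$ is not small. The bound for $\hat\theta$ follows as before, since $\vartheta$ is Lipschitz on stable operators. ∎

## Appendix D. Lower bounds

We construct a curve of models along which $\theta$ changes by a constant, while the Fisher information is only of order $J^2$.

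### D.1 A family of models

Let $\varphi_0=(t-\pi)/\sqrt{\pi(1-\pi)}$ and $\varphi_1=\sqrt{12}\,(y-\frac12)$. Let $\varphi_2$ be the non-affine function of Definition 1, orthonormalized against $1$ and $\varphi_1$ in $L^2[0,1]$. Take $U_i$ uniform on $[0,1]$, and put $m_0=\mathbb E\psi(T_1,U_1)$. Then $\varphi=(\varphi_0,\varphi_1,\varphi_2)^\top$ equals $\Upsilon(\psi-m_0)$ for a bounded linear map $\Upsilon$, whose first two coordinates are given by multiples of $h_T$ and $h_Y$.

For $\eta\in\mathbb R^3$ with $\eta_0=0$, let $p_\eta(y)=\exp\{\eta^\top\varphi-\chi(\eta)\}$ be a density on $[0,1]$, with distribution function $\mathsf P_\eta$. For a $3\times3$ matrix $\Theta$ with zero top row, define

$$f_\Theta(t,u,m)=\mathsf P_\eta^{-1}(u),\qquad\eta=\Theta\Upsilon(m-m_0).$$

By the inverse function theorem, the first three derivatives in $m$ are $O(\|\Theta\|)$ for small $\Theta$, uniformly in $u$. Since $f_\Theta(t,u,m_0)=u$, we have $m^\star=m_0$ and $\Upsilon\Sigma\Upsilon^*=I$. Differentiating the density gives $K=\Sigma\Upsilon^*\Theta\Upsilon$. Hence $f_\Theta\in\mathcal F_\psi$ whenever $\|\Theta\|\le2\epsilon_1$, for a small constant $\epsilon_1$. As $\Upsilon K=\Theta\Upsilon$, Proposition 1 gives

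$$\theta(f_\Theta)=\frac{[(I-\Theta)^{-1}]_{10}}{\sqrt{12\pi(1-\pi)}}+O(1/d). \tag{19}$$

**Lemma 7.** Let $\|\Theta\|\le2\epsilon_1$, and let $\dot\Theta$ be bounded with zero top row. The Fisher information of $(T,Y)$ in the direction $\dot\Theta$ is at most $CF^2$. If $\lambda$ attains the minimum in the definition of $J$ and $(I-\lambda\Theta)^\top\dot\Theta$ is antisymmetric, it is at most $CJ^2$.

*Proof.* Write $z_i=\varphi(T_i,Y_i)=\Upsilon\xi_i$, $\bar z_i=[Gz]_i$ and $\eta_i=\Theta\bar z_i$. Given $T$, the relations $U_i=\mathsf P_{\eta_i}(Y_i)$ define a bijection of $[0,1]^n$, because the equilibrium is unique. Its Jacobian matrix is $\operatorname{diag}(p_{\eta_i}(Y_i))(I-\Xi)$, where

$$\Xi_{ij}=-G_{ij}\,\frac{\nabla_\eta\mathsf P_{\eta_i}(Y_i)^\top\Theta\,\partial_y\varphi(T_j,Y_j)}{p_{\eta_i}(Y_i)},\qquad|\Xi_{ij}|\le\kappa G_{ij}.$$

So $Y$ has the positive conditional density $\det(I-\Xi)\prod_ip_{\eta_i}(Y_i)$, which is smooth in $\Theta$. The score is

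$$\sum_i(z_i-\Theta\bar z_i)^\top\dot\Theta\bar z_i\;-\;\sum_i(\nabla\chi(\eta_i)-\eta_i)^\top\dot\Theta\bar z_i\;-\;\operatorname{tr}\{(I-\Xi)^{-1}\dot\Xi\}.$$

It has mean zero, so it suffices to bound the variance of each of the three terms.

The first term equals

$$\sum_{i,j}G_{ij}\,z_i^\top(I-\lambda\Theta)^\top\dot\Theta z_j-\sum_{i,j}(G^\top G-\lambda G)_{ij}\,z_i^\top\Theta^\top\dot\Theta z_j.$$

By Lemma 3 and (13), its variance is at most $C(F^2+n/d^2)$. In the antisymmetric case, $G$ may be replaced by $(G-G^\top)/2$ in the first sum. Since $\|G^\top G-\lambda G\|_F\le CJ$, the bound becomes $C(J^2+n/d^2)$.

For the second term, $\nabla\chi(0)=0$ and $\nabla^2\chi(0)=I$ on the two free coordinates. So the $i$-th summand has gradient $O(\|\bar z_i\|^2)$ in $\bar z_i$. By Lemma 2, resampling $X_l$ changes the sum by at most $\sum_iN_{il}/d\le C/d$ in $L^2$. By (9), its variance is at most $Cn/d^2$.

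For the third term, let primes denote values after resampling $X_l$. The change is

$$\operatorname{tr}\{(I-\Xi)^{-1}\Delta_l\dot\Xi\}+\operatorname{tr}\{(I-\Xi')^{-1}\dot\Xi'(I-\Xi)^{-1}\Delta_l\Xi\}.$$

By Lemma 2(a), the entries of $\Delta_l\Xi$ and $\Delta_l\dot\Xi$ are bounded by $G_{ij}(N_{il}+N_{jl})$. They vanish on the diagonal, and their absolute values sum to at most $C$. The matrices multiplying them are dominated entrywise by diffuse matrices. The change is thus at most $C/d$, and the variance is at most $Cn/d^2$.

Finally, $n/d^2\le CJ^2\le CF^2$ by (6). ∎

### D.2 Proof of the lower bounds in Theorems 1 and 2

Let $\lambda\in[0,1/2]$ attain the minimum in $J$. Define $\Theta_s$ by

$$\dot\Theta_s=\mathsf R(I-\lambda\Theta_s),\qquad
\Theta_0=\begin{pmatrix}0&0&0\\0&0&0\\\epsilon_1&0&0\end{pmatrix},\qquad
\mathsf R=\begin{pmatrix}0&0&0\\0&0&1\\0&-1&0\end{pmatrix}.$$

The top row stays zero, and $(I-\lambda\Theta_s)^\top\dot\Theta_s$ is antisymmetric for all $s$. Since $\Theta_0^2=0$,

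$$\frac d{ds}\Big|_{s=0}[(I-\Theta_s)^{-1}]_{10}=\big[(I+\Theta_0)\mathsf R(I-\lambda\Theta_0)(I+\Theta_0)\big]_{10}=(1-\lambda)\epsilon_1\ge\epsilon_1/2.$$

The second derivative is bounded near zero, uniformly in $\lambda$. So there is a constant $s_0>0$ such that, on $[0,s_0]$, we have $\|\Theta_s\|\le2\epsilon_1$ and the derivative is at least $\epsilon_1/4$. By (19), for $d\ge d_0$, the values of $\theta$ at $s=0$ and $s=s_0$ differ by at least a constant $c_1>0$.

By Lemma 7, the total variation distance between the laws of the data at $s$ and $s'$ is at most $CJ|s-s'|$. Divide $[0,s_0]$ into $k=\lceil2CJs_0\rceil$ equal intervals. On each, the laws at the endpoints are within $1/2$ in total variation. On at least one, the values of $\theta$ differ by at least $c_1/k$, which exceeds $2c/J$ for small $c$ by (6). Le Cam's two-point argument shows that, at one of these two endpoints, any estimator errs by at least $c/J$ with probability at least $(1-\frac12)/2=\frac14$. This proves Theorem 1.

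For Theorem 2, omit $\varphi_2$, and let $\Theta_s$ have rows $(0,0)$ and $(s,0)$. Then $\Sigma=\operatorname{diag}(\pi(1-\pi),1/12)$, so these models lie in $\mathcal F_{\rm mean}$ for small $s$. Also $[(I-\Theta_s)^{-1}]_{10}=s$. The same argument applies, using the bound $CF^2$ from Lemma 7. ∎

## Appendix E. Proof of Proposition 2

Constants here depend on the bounds for the edge probabilities. By Chernoff's inequality, all degrees are of order $\bar\delta$ with probability tending to one, which gives Assumption 1. Counting closed walks gives $\mathbb E\operatorname{tr}A^4\le C(\bar\delta^4+n\bar\delta^2)$. Hence $\|G^2\|_F=O_p(1+\sqrt n/\bar\delta)$.

Define the seminorm $|x|_A^2=\bar\delta^{-4}\sum_{i,j}A_{ij}(x_i-x_j)^2$. Then $\|G-G^\top\|_F\asymp|(d_i)|_A$, and

$$|(d_i-\delta_i)|_A^2\le C\bar\delta^{-3}\sum_i(d_i-\delta_i)^2=O_p(n/\bar\delta^2).$$

The variable $V=|(\delta_i)|_A^2$ is a sum of independent non-negative terms of size at most $C/\bar\delta^2$. So $\operatorname{Var}V\le C\,\mathbb EV/\bar\delta^2$, and $\sqrt V=\sqrt{\mathbb EV}+O_p(1/\bar\delta)$. Also $\mathbb EV\asymp\nu^2n/\bar\delta$.

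Thus $\|G-G^\top\|_F$ and $\nu\sqrt{n/\bar\delta}$ bound each other up to constants and an additive $O_p(1+\sqrt n/\bar\delta)$. Together with the bound on $\|G^2\|_F$ and the lower bound in (6), this proves the claim. ∎

## References

Bhattacharya, S. and Sen, S. (2024). Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613.

Boucher, V., Rendall, M., Ushchev, P. and Zenou, Y. (2024). Toward a general theory of peer effects. *Econometrica* 92, 543–565.

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability* 36, 1584–1610.

De Giorgi, G., Pellizzari, M. and Redaelli, S. (2010). Identification of social interactions through partially overlapping peer groups. *American Economic Journal: Applied Economics* 2(2), 241–275.

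Glaeser, E., Sacerdote, B. and Scheinkman, J. (1996). Crime and social interactions. *Quarterly Journal of Economics* 111, 507–548.

Graham, B. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76, 643–660.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Herstad, E. and Shin, M. (2024). Identification of heterogeneous peer effects. arXiv:2410.14317.

Houndetoungan, A. (2025). Quantile peer effect models. arXiv:2506.12920.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109, 1165–1172.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899–1925.

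Leung, M. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.

Li, S. and Wager, S. (2022a). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50, 2334–2358.

Li, S. and Wager, S. (2022b). Network interference in micro-randomized trials. arXiv:2202.05356.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics* 157, 34–52.

Manski, C. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv:2501.19394.

Munro, E., Kuang, X. and Wager, S. (2021). Treatment effects in market equilibrium. arXiv:2109.11647.

Wang, W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.
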